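# Hopeless, but precisely so: Linear plus logarithmic regret in adversarial partial monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

The classification of finite adversarial partial monitoring says of hopeless games only that their minimax regret is $\Omega(n)$. We determine this regret up to an additive logarithm. For every feedback matrix and almost every loss matrix that makes the game hopeless, the minimax regret is $\rho n+O(\log n)$, where $\rho$ solves a finite-dimensional problem. No observability condition is needed, and the previous error term was $O(n^{2/3})$. In every game, the same precision holds at almost every point on the frontier of attainable linear regret guarantees. Lower bounds show that the logarithm cannot be removed, and that it becomes $\sqrt n$ against an adaptive adversary.

## 1 Introduction

In partial monitoring a learner repeatedly chooses an action, pays a loss that it does not see, and receives a signal about the adversary's choice. Work by Cesa-Bianchi et al. (2006), Bartók et al. (2014) and others, completed by Lattimore and Szepesvári (2019), sorts all finite games into trivial, easy, hard and hopeless ones. The last class is large: unless the signals identify the distribution of the outcome, almost every nontrivial loss matrix belongs to it. Lattimore and Szepesvári close their paper by asking how algorithms should be compared in these games, where the regret is linear with a coefficient that depends on the algorithm.

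One answer is to weaken the benchmark (Rustichini, 1999; Lattimore, 2022). We keep the usual regret and ask for its value. The coefficient of $n$ can be extracted from the theory of non-revealing strategies (Aumann and Maschler, 1995) or from approachability with partial monitoring (Perchet, 2011; Mannor et al., 2014). The best error term we know of is $O(n^{2/3})$, which follows from the work of Kwon and Perchet (2017).

Smaller errors are known when the opponent's moves are observed for free. Zamir (1971) gave a repeated game with logarithmic error. Mannor and Perchet (2013) and Sandomirskiy (2018) gave conditions for bounded error, and Shimkin (2016) obtained logarithmic error for smooth target sets. In partial monitoring every observation may have a price, so a logarithmic error leaves room for only logarithmically many of them.

**Contributions**

- We prove that almost every hopeless game has minimax regret $\rho n+O(\log n)$, whatever the feedback matrix.
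- For every game, we prove that almost every extremal linear regret guarantee can be met up to $O(\log n)$.
- We introduce a policy that never estimates anything accurately unless the adversary pays for it. It responds linearly to very noisy estimates, so the noise cancels in expectation.
- We give an open set of games in which the error is $\Omega(\log n)$, and $\Omega(\sqrt n)$ if the adversary is adaptive. Our upper bounds match both. In particular, no analysis that also applies to adaptive adversaries can prove the main theorem.

**Problem setup** A game $G=(\mathcal L,\Phi)$ consists of known matrices $\mathcal L\in[0,1]^{K\times E}$ and $\Phi\in[F]^{K\times E}$. There are $n\ge2$ rounds, numbered $0,\dots,n-1$. The adversary fixes outcomes $i_t\in[E]$ in advance. In round $t$ the learner chooses $A_t\in[K]$ and observes $\Phi_{A_ti_t}$. The minimax regret is
$$R_n^*(G)=\inf_{\text{policies}}\ \max_{(i_t)}\ \max_{a\in[K]}\ \mathbb E\sum_t(\mathcal L_{A_ti_t}-\mathcal L_{ai_t}).$$
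We write $R_n^{\rm ad}(G)$ for the same quantity when $i_t$ may depend on earlier actions, with the maximum over $a$ still outside the expectation.

The rows of $\mathcal L$ are $\ell_a$, and $\ell_p=\sum_bp_b\ell_b$ for $p\in\mathbb R^K$. The Euclidean norm is $|\cdot|$, and $\Gamma$ is the orthogonal projection of $\mathbb R^K$ onto $\mathbf 1^\perp$. The expectation given the past and $i_t$ is $\mathbb E_t$.

**Example 1** A filter can block a message, deliver it, or look up its sender. Messages are legitimate ($+$) or spam ($-$), and senders have type $1$ or $2$. With the outcomes ordered as $(1,+),(2,+),(1,-),(2,-)$, let
$$\mathcal L=\begin{pmatrix}1/2&1/4&0&0\\0&0&1/4&1/2\\1&1&1&1\end{pmatrix},\qquad \Phi=\begin{pmatrix}1&1&1&1\\1&1&1&1\\1&2&1&2\end{pmatrix}.$$
The label is never seen and the game is hopeless. If a fraction $\mu$ of the senders have type $1$, then the safest reply is to block with probability $(2-\mu)/3$. Estimating $\mu$ well is expensive. But the reply is affine in $\mu$, so a single lookup produces a random reply with exactly the right mean. Our policy extends this observation to nonlinear replies and arbitrary outcome sequences.

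**Flags** Let $\mathcal O\subseteq\mathbb R^E$ be the space of vectors of the form $i\mapsto\sum_bw(b,\Phi_{bi})$, where $w:[K]\times[F]\to\mathbb R$. It contains $\mathbf 1$. Let $\Pi$ be the orthogonal projection onto $\mathcal O$. The *flag* of an outcome distribution $x$ is $\Pi x$. Distributions with the same flag generate the same feedback distribution under every action. Put $h_i=\Pi e_i$ and $\mathcal H=\operatorname{conv}\{h_i:i\in[E]\}$.

**Handicaps** To describe other linear guarantees, take $(s,\phi)\in\mathbb R^K\times\mathcal O$ and define
$$r(b,i,a)=\mathcal L_{bi}-\mathcal L_{ai}+s_a+\phi_i .$$
Define $R_n^*(G;s,\phi)$ and $R_n^{\rm ad}(G;s,\phi)$ as above, with summand $r(A_t,i_t,a)$. These measure the regret in excess of a budget of $-s_a-\phi_{i_t}$ per round. The usual regret has handicap $(s,\phi)=0$.

**The linear coefficient** For a distribution $q$ on $[K]$ and $h\in\mathcal H$, let
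$$u(q,h)=\max\Big\{\min_b\sum_{a,i}P_{ai}\,r(b,i,a)\ :\ P_a\in[0,\infty)^E,\ \Pi P_a=q_ah\text{ for all }a\Big\},\qquad \rho=\max_{q,h}u(q,h).\tag{1}$$
Here $P$ is a joint law of comparator and outcome under which the feedback reveals nothing about the comparator. We write $\rho(s,\phi)$ when the handicap matters.

A matrix $W\in\mathbb R^{K\times E}$ is a *majorant* if its rows lie in $\mathcal O$ and some distribution $p$, called a witness, satisfies $W_{ai}\ge\sum_bp_br(b,i,a)$ for all $a,i$. The majorants form a polyhedron $\mathcal W$. Note that $Wh_i$ is the $i$th column of $W$.

**Lemma 1.**

(a) There is a polytope $\mathcal W_0\subseteq\mathcal W$ such that $u(q,h)=\min_{W\in\mathcal W}q^\top Wh=\min_{W\in\mathcal W_0}q^\top Wh$ for all $q,h$.

(b) Every maximizer $(q,h)$ of $u$ has a *multiplier*, meaning a $W\in\mathcal W$ with $Wh=\rho\mathbf 1$ and $q^\top Wh_i\le\rho$ for all $i$.

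(c) $R_n^*(G;s,\phi)\ge\rho n$.

The proof is in Appendix A.

**Regularity** Given a maximizer and a multiplier, call $i$ *tight* if $q^\top Wh_i=\rho$. The flag $h$ is a convex combination of tight flags. Let $\mathcal X$ be the span of the vectors $h_i-h$ with $i$ tight.

A game with a handicap is *regular* if there are a maximizer $(q,h)$, a multiplier $W$, and a linear space $\mathcal Z$ of matrices with rows in $\mathcal O$ such that:

- **(R1)** Every maximizer of $u$ has first component $q$.
- **(R2)** $W+Z\in\mathcal W$ for all sufficiently small $Z\in\mathcal Z$.
- **(R3)** $y^\top Wx<0$ for every nonzero pair in
$$\mathcal C=\{(y,x)\in\mathbf 1^\perp\times\mathcal X:\ y^\top Zh+q^\top Zx=0\text{ for all }Z\in\mathcal Z\}.$$

The last requirement is a second-order optimality condition for (1). Since $W$ minimizes $W'\mapsto q^\top W'h$ over $\mathcal W$, condition (R2) implies
$$q^\top Zh=0\qquad\text{for all }Z\in\mathcal Z.\tag{2}$$

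## 2 Classification theorem

Below, "almost every" means outside the zero set of a nonzero polynomial. Implied constants may depend on the game and the handicap.

**Theorem 1.** For every feedback matrix $\Phi$ and almost every loss matrix $\mathcal L$,
$$R_n^*(G)=\begin{cases}0,&\text{if }G\text{ is trivial};\\ \tilde\Theta(\sqrt n),&\text{if }G\text{ is easy};\\ \Theta(n^{2/3}),&\text{if }G\text{ is hard};\\ \rho n+O(\log n),&\text{if }G\text{ is hopeless}.\end{cases}$$
In the last case $\rho>0$ is given by (1), and $R_n^{\rm ad}(G)=\rho n+O(\sqrt n)$.

The first three lines hold for all games by Theorem 1 of Lattimore and Szepesvári (2019), which also gives $\Omega(n)$ in the fourth. Together with Lemma 3 below, this shows that hopeless games have $\rho>0$. The rest follows from Theorem 4 and Proposition 2.

If $\mathcal O\ne\mathbb R^E$, as happens whenever $E>K(F-1)+1$, then for almost every $\mathcal L$ no difference of two distinct rows lies in $\mathcal O$. The game is then trivial or hopeless. For these feedback matrices, Theorem 1 determines the minimax regret of almost every game up to $O(\log n)$.

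The next result makes no assumption on the loss matrix. It follows from Theorem 4 and Proposition 1.

**Theorem 2.** For every game $G$ and almost every handicap $(s,\phi)$,
$$R_n^*(G;s,\phi)=\rho(s,\phi)\,n+O(\log n).$$

By Lemmas 1 and 3, a budget can be met up to $o(n)$ exactly when $\rho(s,\phi)\le0$. These handicaps form a convex set. Adding a multiple of $\mathbf 1$ to $s$ does not change the error term, so at almost every boundary point of this set the budget can be met up to $O(\log n)$.

**Theorem 3.** Let $\Phi$ be as in Example 1 and let $\mathcal L$ be sufficiently close to the loss matrix given there. Then the game is hopeless and, for some $c>0$ and all $n$,
$$R_n^*(G)\ge\rho n+c\log n\qquad\text{and}\qquad R_n^{\rm ad}(G)\ge\rho n+c\sqrt n .$$

The proof is in Appendix D.

**Remark 1.** Theorem 1 does need an exceptional set. Given a game $G$, make the learner also guess a bit about which it receives no feedback, and average the two losses. The new game has minimax regret $n/4+R_n^*(G)/2$. Its error term has order $n^{2/3}$ when $G$ is hard.

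## 3 Algorithm for regular games

Fix a regular game and handicap, along with $q,h,W$ and $\mathcal Z$ from the definition.

**Preprocessing** The policy has a state $\sigma=(y,v)\in\mathbf 1^\perp\times\mathcal O$. It responds to this state through the following linear map.

**Lemma 2.** There are a linear map $J:\mathbf 1^\perp\times\mathcal O\to\mathcal Z$ and a constant $\lambda\in(0,1]$ such that
$$q^\top(J\sigma)x=y^\top Wx+\langle v,x\rangle\quad\text{for all }x\in\mathcal X,\qquad\text{and}\qquad y^\top J(y,0)h\ge4\lambda|y|^2 .$$

*Proof.* Let $Mx$ and $M'y$ be the orthogonal projections of $qx^\top$ and $yh^\top$ onto $\mathcal Z$. Then $\mathcal C=\{(y,x):M'y+Mx=0\}$. Taking $y=0$ in (R3) shows that $M$ is injective on $\mathcal X$. Hence some linear map $J_0$ satisfies the first requirement.

Let $M''y$ be the component of $M'y$ orthogonal to $M\mathcal X$, and put $J\sigma=J_0\sigma+kM''y$. The first requirement still holds, and
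$$y^\top J(y,0)h=\langle J_0(y,0),M'y\rangle+k|M''y|^2 .$$
If $y\ne0$ and $M''y=0$, then $M'y=-Mx$ for some $x\in\mathcal X$. The first term then equals $-y^\top Wx$, which is positive by (R3). By compactness of the unit sphere, the sum is positive definite for large $k$. ∎

**Estimating flags** The rows of $\Pi$ lie in $\mathcal O$, so there is a function $\chi:[K]\times[F]\to\mathcal O$ with $\sum_b\chi(b,\Phi_{bi})=h_i$ for all $i$. To *play a majorant $W_t$ at rate $\gamma_t$* means the following:

- With probability $\gamma_t$, choose $A_t$ uniformly and set $\hat h_t=K\chi(A_t,\Phi_{A_ti_t})/\gamma_t$.
- Otherwise, sample $A_t$ from a witness of $W_t$ and set $\hat h_t=0$.

For a game-dependent constant $C$ we then have
$$\mathbb E_t\hat h_t=h_{i_t},\qquad|\hat h_t|\le\frac C{\gamma_t},\qquad\mathbb E_t|\hat h_t|^2\le\frac C{\gamma_t},\qquad\mathbb E_t\,r(A_t,i_t,a)\le(W_th_{i_t})_a+\gamma_t .\tag{3}$$

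We also need a cruder policy to fall back on. Let $U(w)=\max_{q',h'}\big(u(q',h')+\langle w,q'\rangle\big)$. The next lemma does not require regularity and is proved in Appendix A.

**Lemma 3.** Let $m\ge1$ and $Y\in\mathbb R^K$ with $|\Gamma Y|\le m$. There is an $m$-round policy such that, for every adaptive adversary and every $a$,
$$Y_a+\mathbb E\sum_tr(A_t,i_t,a)\le mU(Y/m)+Cm^{2/3}.$$

> **Algorithm 1: Tightrope**
>
> Input $\varepsilon,\theta,\beta,n_0$. Set $\delta=\varepsilon/3$, $Y_0=0\in\mathbb R^K$ and $V_0=0\in\mathcal O$. For $t=0,1,\dots$:
>
> 1. Let $\tau_t=\theta(n-t)$ and $\sigma_t=(y_t,v_t)=(\Gamma Y_t,V_t)/\tau_t$.
> 2. If $|\sigma_t|\ge2\delta$ or $t\ge n-n_0$, set $T=t$ and finish with the policy of Lemma 3 for $Y_t$.
> 3. Let $g_t=\max\{\delta^2-|\sigma_t|^2,\ \tau_t^{-1/3}\}$ and $\gamma_t=\beta/(\tau_tg_t^2)$.
> 4. Play $W_t=W-J\sigma_t$ at rate $\gamma_t$.
> 5. Set $Y_{t+1}=Y_t+W_t\hat h_t-\rho\mathbf 1$ and $V_{t+1}=V_t+\hat h_t-h-v_t/\varepsilon$.

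**Description** The vector $Y_t$ estimates an upper bound on the regret in excess of $\rho t$, and $y_t$ measures how unevenly this is spread over the comparators. The vector $v_t$ records recent departures of the flag from its worst-case value $h$.

The policy normally explores at a rate of order $1/(n-t)$, so the noise in its state does not vanish as $n$ grows. Because the response is linear, the *mean* state nevertheless follows the noiseless dynamics. The exploration rate rises as $|\sigma_t|$ approaches $\delta$, which makes it unlikely that noise alone pushes the state out of the linear region.

**Theorem 4.** If the game and handicap are regular, then for suitable constants $\varepsilon,\theta,\beta,n_0$, Algorithm 1 satisfies
$$\mathbb E\sum_tr(A_t,i_t,a)\le\rho n+O(\log n)$$
for every $a$ and every fixed outcome sequence. If step 3 is replaced by $\gamma_t=\tau_t^{-1/2}$, then the bound $\rho n+O(\sqrt n)$ holds against every adaptive adversary.

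We prove the second statement here and the first in Appendix B. We may assume that $n>n_0$.

Parameters are chosen in the order $\varepsilon,\theta,\kappa,\beta,n_0$. The first three are sufficiently small, the last two are sufficiently large, and $\kappa$ appears only in Appendix B. Constants $C$ may depend on the game, the handicap, $\varepsilon$ and $\theta$. Constants $C'$ may depend on all five parameters as well. By (R2), $W_t$ is a majorant when $\varepsilon$ is small.

With $\hat x_t=\hat h_t-h$, the updates and (2) give
$$\tau_{t+1}\sigma_{t+1}=\tau_t\sigma_t+f(\sigma_t,\hat x_t),\qquad\langle q,Y_{t+1}\rangle=\langle q,Y_t\rangle+\psi(\sigma_t,\hat x_t).\tag{4}$$
Here $\psi(\sigma,x)=q^\top(W-J\sigma)x$ and $f(\sigma,x)=Bx-D\sigma+N(\sigma,x)$, with
$$Bx=(\Gamma Wx,\ x),\qquad D\sigma=(\Gamma(J\sigma)h,\ v/\varepsilon),\qquad N(\sigma,x)=(-\Gamma(J\sigma)x,\ 0).$$
Both $f$ and $\psi$ are affine in each argument. By Lemma 2, for small $\varepsilon$,
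$$\langle\sigma,D\sigma\rangle\ge3\lambda|\sigma|^2+\frac{|v|^2}{2\varepsilon}.\tag{5}$$
The analysis uses the potential
$$\Psi_t=\langle q,Y_t\rangle+\tau_tQ(\sigma_t),\qquad Q(\sigma)=\tfrac12|\sigma|^2-\langle\sigma,N(\sigma,v)\rangle .$$
The cubic term is a corrector of the kind used in averaging theory (Kushner, 1984). For small $\varepsilon$ we have $Q(\sigma)\ge|\sigma|^2/4$ whenever $|\sigma|\le\varepsilon$.

**Lemma 4.** If $|\sigma_t|\le2\delta$ and $t<n-n_0$, then $|\sigma_{t+1}|\le3\delta$ and
$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\lambda|\sigma_t|^2+\frac C{\gamma_t\tau_t}.$$
If $\hat h_t$ is replaced by $h_{i_t}$, the same holds with last term $C/\tau_t$.

*Proof.* By (3) and (4), $|\sigma_{t+1}-\sigma_t|\le C/(\gamma_t\tau_t)$. This is at most $\delta$ for either choice of $\gamma_t$.

Write $\sigma=\sigma_t$, $x=h_{i_t}-h$ and $f=f(\sigma,x)$. The function $(w,\tau)\mapsto\tau Q(w/\tau)$ has Hessian of norm at most $C/\tau$ on the convex set $\{|w|\le\tau\}$. Taylor's theorem and (3) give
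$$\mathbb E_t\Psi_{t+1}-\Psi_t\le\psi(\sigma,x)+\langle\nabla Q(\sigma),f\rangle+\theta\big(\langle\sigma,\nabla Q(\sigma)\rangle-Q(\sigma)\big)+\frac C{\gamma_t\tau_t}.$$
The third term is at most $\theta|\sigma|^2\le\lambda|\sigma|^2$. In the second term the two occurrences of $\langle\sigma,N(\sigma,x)\rangle$ cancel, leaving
$$\langle\nabla Q(\sigma),f\rangle=\langle\sigma,Bx\rangle-\langle\sigma,D\sigma\rangle-\langle f,N(\sigma,v)\rangle-\langle\sigma,N(f,v)\rangle+\tfrac1\varepsilon\langle\sigma,N(\sigma,v)\rangle .$$
Since $|\sigma|\le\varepsilon$, the last three terms sum to at most $C_0|\sigma||v|$, with $C_0$ independent of $\varepsilon$. For small $\varepsilon$ this is at most $\lambda|\sigma|^2+|v|^2/(2\varepsilon)$.

Finally, $\psi(\sigma,x)+\langle\sigma,Bx\rangle\le0$. If $i_t$ is tight, this sum is zero by Lemma 2. Otherwise it is strictly negative at $\sigma=0$, and hence for $|\sigma|\le\varepsilon$ when $\varepsilon$ is small. Now apply (5). ∎

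**Lemma 5.** For every adaptive adversary and every $a$,
$$\mathbb E\sum_tr(A_t,i_t,a)\le\rho n+\mathbb E\Big[\Psi_T+\sum_{t<T}\gamma_t\Big]+C'.$$

*Proof.* Let $m=n-T$. By (3) and Lemma 3, the left side is at most
$$\mathbb E\Big[\rho T+\sum_{t<T}\gamma_t+mU(Y_T/m)+Cm^{2/3}\Big].$$
By (R1), $U$ is differentiable at zero with gradient $q$. Also, $U(w)-\langle q,w\rangle$ depends only on $\Gamma w$, and $|\Gamma Y_T|/m\le3\theta\delta$. So for small $\theta$,
$$mU(Y_T/m)\le m\rho+\langle q,Y_T\rangle+\tfrac12\theta\delta^2m .$$
If $|\sigma_T|\ge2\delta$, then $\tau_TQ(\sigma_T)\ge\theta\delta^2m$, while $Cm^{2/3}\le\frac12\theta\delta^2m+C'$. Otherwise $m=n_0$ and $Q(\sigma_T)\ge0$. The claim follows in both cases. ∎

Since $\Psi_0=0$, Lemmas 4 and 5 bound the excess over $\rho n$ by $C\,\mathbb E\sum_{t<T}(\gamma_t+1/(\gamma_t\tau_t))+C'$. With $\gamma_t=\tau_t^{-1/2}$ this proves the second part of Theorem 4. The first part requires removing the variance term $1/(\gamma_t\tau_t)$.

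## 4 Almost all games are regular

**Proposition 1.** Every game is regular at almost every handicap.

**Proposition 2.** Fix $\Phi$ and the zero handicap. For almost every $\mathcal L$, either $\rho=0$ or the game is regular.

Second-order conditions are known to be generic in semialgebraic optimization under free perturbations of the objective and constraints (Drusvyatskiy et al., 2016), and Proposition 1 is in that spirit. Proposition 2 is more delicate, because each row of $\mathcal L$ is both a loss and a benchmark. Its proof is in Appendix C.

We use the following facts (van den Dries, 1998):

- Sets defined by first-order formulas over the real field are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on an open set is $C^2$ near almost every point.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.

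Thus, near almost every value of the parameters, a maximizer $(q,h)$ and a multiplier $W$ can be chosen as $C^2$ functions of the parameters. Dots denote derivatives along a line in parameter space.

A nonnegative differentiable function has zero derivative at its zeros. Hence an inequality that holds with equality can be differentiated as if it were an equation. Differentiating $Wh=\rho\mathbf 1$ and $q^\top Wh_i=\rho$ for tight $i$ gives
$$y^\top\dot Wh+q^\top\dot Wx=-\omega(\xi,\dot\xi)\qquad\text{for all }\xi=(y,x)\in\mathbf 1^\perp\times\mathcal X,\tag{6}$$
where $\dot\xi$ stands for $(\dot q,\dot h)$ and $\omega\big((y,x),(y',x')\big)=y^\top Wx'+y'^\top Wx$.

*Proof of Proposition 1.* The handicap adds $\langle s,q\rangle+\langle\phi,h\rangle$ to $u(q,h)$. Hence $\rho$ is convex in $(s,\phi)$, and every maximizer is a subgradient. At a point near which $\rho$ and the selection are $C^2$, the only maximizer is therefore $(q,h)=\nabla\rho$. This gives (R1), and also $\dot\xi=\nabla^2\rho\,(\dot s,\dot\phi)$.

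Let $\mathcal Z$ be the direction space of the smallest face of $\mathcal W$ containing $W$. Then (R2) holds. The handicap translates $\mathcal W$ by $s\mathbf 1^\top+\mathbf 1\phi^\top$, so $\dot W-\dot s\mathbf 1^\top-\mathbf 1\dot\phi^\top\in\mathcal Z$.

Take a nonzero $\xi=(y,x)\in\mathcal C$ and put $\xi^\sharp=(Wx,W^\top y)$. Equation (6) becomes
$$\langle\xi,(\dot s,\dot\phi)\rangle=-\langle\xi^\sharp,\nabla^2\rho\,(\dot s,\dot\phi)\rangle .$$
This holds in every direction, so $\xi=-\nabla^2\rho\,\xi^\sharp$. The Hessian is positive semidefinite and does not annihilate $\xi^\sharp$. Therefore
$$2y^\top Wx=\langle\xi,\xi^\sharp\rangle=-\langle\nabla^2\rho\,\xi^\sharp,\xi^\sharp\rangle<0,$$
which is (R3). ∎

## 5 Summary and open problems

For almost every hopeless game, the minimax regret is an explicit linear function plus $O(\log n)$, and this order is attained on a set of positive measure. Several questions remain.

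We have not classified the exceptional games, whose error terms can be as large as $n^{2/3}$. Among regular games, we do not know exactly which have bounded error, or whether $(R_n^*-\rho n)/\log n$ converges. Our guarantees concern the expected regret, and it would be interesting to know how much concentration must be given up to obtain them. Finally, the constants depend on the game, and the preprocessing requires solving the nonconvex problem (1).

## A Proofs of Lemmas 1 and 3

These arguments are standard in the theory of repeated games and are included for completeness.

*Proof of Lemma 1.* Part (a): Replace $\min_b$ in (1) by a minimum over distributions $p$, and exchange it with the maximum. The maximization then splits over $a$. Linear programming duality gives
$$\max\{\langle c,x\rangle:x\ge0,\ \Pi x=h\}=\min\{\langle w,h\rangle:w\in\mathcal O,\ w\ge c\},$$
which proves the first equality. The polyhedron on the right contains no line, so the minimum is attained at a vertex. Its vertices have norm at most a constant times $|c|$. We can therefore take $\mathcal W_0$ to be the intersection of $\mathcal W$ with a large cube.

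Part (b): Let $\mathcal W_1$ be the set of minimizers of $q^\top Wh$ in $\mathcal W_0$. The directional derivatives of $u$ at a maximizer are nonpositive, so for all $(q',h')$,
$$\min_{W\in\mathcal W_1}\big[(q'-q)^\top Wh+q^\top W(h'-h)\big]\le0 .$$
By the minimax theorem, a single $W\in\mathcal W_1$ works for all $(q',h')$. It satisfies $Wh\le\rho\mathbf 1$ and $q^\top Wh_i\le\rho$. Any row with $(Wh)_a<\rho$ has $q_a=0$, and we add a multiple of $\mathbf 1$ to it to obtain equality.

Part (c): Let $P$ attain $\rho$. Draw $a\sim q$, and then draw the outcomes independently from $P_a/q_a$. The law of the feedback does not depend on $a$, so $A_t$ is independent of $(a,i_t)$. Hence $\mathbb E\,r(A_t,i_t,a)\ge\rho$ in every round. ∎

*Proof of Lemma 3.* We use the reduction of Abernethy et al. (2011). Given a distribution $q_t$, the minimax theorem provides $W_t\in\mathcal W_0$ with $q_t^\top W_th_i\le\max_{h'}u(q_t,h')$ for all $i$. Play $W_t$ at rate $m^{-1/3}$ and put $w_t=W_t\hat h_t+Y/m$. Then $\mathbb E_t\langle q_t,w_t\rangle\le U(Y/m)$.

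Update $q_t$ by projected gradient ascent on $\Gamma w_t$ with step size $m^{-2/3}$. The bound of Zinkevich (2003) is
$$\sum_t\langle e_a-q_t,w_t\rangle\le m^{2/3}+\tfrac12m^{-2/3}\sum_t|\Gamma w_t|^2 .$$
Take expectations and use (3), which gives $\mathbb E|\Gamma w_t|^2\le Cm^{1/3}$. ∎

## B Proof of Theorem 4

Fix the outcome sequence and let $x_t=h_{i_t}-h$. We take $n_0$ large enough that $\kappa^3\tau_t\ge2$ and $\beta\tau_t^{-1/3}\le1/\beta$ for all $t\le n-n_0$. Since $\tau_t^{-1/3}\le g_t\le1$,
$$\gamma_t\le\frac1\beta\qquad\text{and}\qquad\frac1{\gamma_t\tau_t}=\frac{g_t^2}\beta\le\frac1\beta.\tag{7}$$

**Step 1: The noiseless path** Let $\bar\sigma_t=(\bar y_t,\bar v_t)$, $\bar Y_t$ and $\bar\Psi_t$ be obtained by running the updates with $h_{i_t}$ in place of $\hat h_t$. Put
$$S_t=1+\sum_{j<t}|\bar\sigma_j|^2 .$$
This measures how much the adversary has conceded. Let $t_1$ be the first $t$ for which $S_t\ge\kappa^3\tau_t$ or $t=n-n_0$, and let $S=S_{t_1}$. All these quantities are deterministic.

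We claim that for $t\le t_1$,
$$S_t\le2\kappa^3\tau_t\qquad\text{and}\qquad|\bar\sigma_t|\le C(S_t/\tau_t)^{1/3}\le\delta.\tag{8}$$
This is clear for $t=0$. Suppose it holds before time $t$. Then $S_t\le\kappa^3\tau_{t-1}+1\le2\kappa^3\tau_t$. The path starts at zero, and its steps so far have length at most $C/\tau_t$. So at least $|\bar\sigma_t|\tau_t/(2C)-1$ earlier states have norm at least $|\bar\sigma_t|/2$. It follows that $S_t\ge|\bar\sigma_t|^3\tau_t/(8C)$, which proves (8) for small $\kappa$.

By Lemma 4 and the definition of $t_1$,
$$\bar\Psi_{t_1}\le-\lambda S+C\log n\qquad\text{and}\qquad n-t_1\le\frac S{\theta\kappa^3}+n_0.\tag{9}$$

**Step 2: The error contracts** For $t\le t_1$ define
$$\|w\|_t^2=|w|^2-2\langle w,N(w,\bar v_t)\rangle .$$
For small $\kappa$ this quadratic form lies between $\frac12|w|^2$ and $\frac32|w|^2$. Let $d_t=C_1(S/\tau_t)^{1/3}$. By (8), we can choose $C_1\ge1$, independently of $\kappa$, so that
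$$\big|\,\|w\|_t^2-|\bar\sigma_t+w|^2\big|\le d_t\qquad\text{whenever }|w|\le1.\tag{10}$$
The sequence $d_t$ increases, and $\tau_t^{-1/3}\le d_t\le\delta^2/2$ for small $\kappa$.

For $t<\min(T,t_1)$, equation (4) gives $\sigma_{t+1}-\bar\sigma_{t+1}=\mathcal A_t(\sigma_t-\bar\sigma_t)+\zeta_t$, where
$$\mathcal A_tw=w+\frac{\theta w-Dw+N(w,x_t)}{\tau_{t+1}},\qquad\zeta_t=\frac{B(\hat x_t-x_t)+N(\sigma_t,\hat x_t-x_t)}{\tau_{t+1}}.$$
By (3) and (7), the noise satisfies $\mathbb E_t\zeta_t=0$, $|\zeta_t|\le Cg_t^2/\beta$ and $\mathbb E_t|\zeta_t|^2\le Cg_t^2/(\beta\tau_t)$.

We have $\bar v_{t+1}-\bar v_t=(x_t-\bar v_t/\varepsilon+\theta\bar v_t)/\tau_{t+1}$ and $|\bar v_t|\le C\kappa$. The terms containing $N(w,x_t)$ therefore cancel to first order in the following difference:
$$\Big|\,\|\mathcal A_tw\|_{t+1}^2-\|w\|_t^2-\frac{2\big(\theta|w|^2-\langle w,Dw\rangle\big)}{\tau_{t+1}}\Big|\le C\Big(\frac\kappa{\tau_t}+\frac1{\tau_t^2}\Big)|w|^2 .$$
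By (5) and $\theta\le\lambda$, for small $\kappa$ and large $n_0$ this implies
$$\|\mathcal A_tw\|_{t+1}^2\le(1-2\lambda/\tau_t)\|w\|_t^2\qquad\text{for all }t<t_1.\tag{11}$$
Let $X_t=\|\sigma_t-\bar\sigma_t\|_t^2$ and $\Delta_t=X_{t+1}-X_t$. Expanding the square gives
$$\mathbb E_t\Delta_t\le\frac{-2\lambda X_t+Cg_t^2/\beta}{\tau_t},\qquad|\Delta_t|\le C\Big(\frac{g_t^2}\beta+\frac1{\tau_t}\Big),\qquad\mathbb E_t\Delta_t^2\le C\Big(\frac{g_t^2}{\beta\tau_t}+\frac1{\tau_t^2}\Big).\tag{12}$$

**Step 3: The cost of exploration** Define
$$H_t=\delta^2+2d_t-X_t,$$
and let $\nu$ be the first $t$ for which $H_t\le d_t$ or $t=t_1$.

For $t<\min(\nu,T)$, inequality (10) and $H_t>d_t\ge\tau_t^{-1/3}$ give $g_t\le H_t$. Hence $|\Delta_t|\le H_t/2$ by (12), and $H_{t+1}\ge H_t-\Delta_t>0$. Using (10) again, $|\sigma_{t+1}|^2\le\delta^2+3d_{t+1}<4\delta^2$. By induction, $T\ge\nu$.

Let $\Lambda_t=H_t^{-4}$. For $t<\nu$,
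$$\Lambda_{t+1}\le\Lambda_t\big(1+4\Delta_t/H_t+C\Delta_t^2/H_t^2\big).$$
Use (12) and $X_t\ge\delta^2-H_t$. For large $\beta$ and $n_0$,
$$\mathbb E_t\Lambda_{t+1}\le\Lambda_t+\frac{\lambda\Lambda_t}{\tau_t}\Big(9-\frac{8\delta^2}{H_t}\Big)\le\Big(1-\frac\lambda{\tau_t}\Big)\Lambda_t+\frac C{\tau_t}.$$
The last step holds because $H^{-4}(10-8\delta^2/H)$ is bounded above on $(0,\infty)$.

Put $a_t=\mathbb E[\Lambda_t\mathbf 1\{t<\nu\}]$ and $b_t=\mathbb E[\Lambda_t\mathbf 1\{t=\nu\}]$. Since $\Lambda_0\le\delta^{-8}$, the last display yields
$$a_t\le C\qquad\text{and}\qquad b_{t+1}\le a_t-a_{t+1}+C/\tau_t .$$
The weights $w_t=(n-t)d_t^4$ are proportional to $(n-t)^{-1/3}$, so they increase. By (8),
$$\sum_{t\le t_1}d_t^4\le4w_{t_1}\le C\kappa S .$$
On the event $\{\nu=t<t_1\}$ we have $d_t^4\Lambda_t\ge1$. Since $\nu\ge1$, summation by parts gives
$$\mathbb E[(n-\nu)\mathbf 1\{\nu<t_1\}]\le\sum_{t=1}^{t_1}w_tb_t\le Cw_{t_1}+C\sum_{t\le t_1}d_t^4\le C\kappa S.\tag{13}$$

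Now let $t<\nu$. If $H_t\ge6d_t$, then (10) gives $g_t\ge H_t-3d_t\ge H_t/2$, and so $\gamma_t\le4\beta(1+\Lambda_t)/\tau_t$. Otherwise $\gamma_t\le1\le(6d_t)^4\Lambda_t$. Therefore
$$\mathbb E\sum_{t<\nu}\gamma_t\le C\beta\log n+C\kappa S.\tag{14}$$

**Step 4: The noise cancels** Let $\sigma_t'$, $Y_t'$ and $\Psi_t'$ follow the algorithm until time $\nu$, and follow the noiseless updates from $\nu$ until $t_1$. In every round the input has conditional mean $x_t$, which is deterministic. The updates are affine in the state and affine in the input. By induction,
$$\mathbb E\sigma_t'=\bar\sigma_t\qquad\text{and}\qquad\mathbb EY_t'=\bar Y_t .$$
This is the step that fails against an adaptive adversary.

By (11), $\|\sigma_t'-\bar\sigma_t\|_t^2\le X_\nu\le2\delta^2$ for $t\ge\nu$, so $|\sigma_t'|\le3\delta$ throughout. By (11) and (12), the expectation of $\|\sigma_t'-\bar\sigma_t\|_t^2$ contracts by the factor $1-2\lambda/\tau_t$ in each round, up to an additive $C/(\beta\tau_t)$. It is therefore always at most $C/\beta$. Expanding $Q$ around $\bar\sigma_{t_1}$ gives
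$$\mathbb E\Psi_{t_1}'\le\bar\Psi_{t_1}+C(n-t_1)/\beta .$$
Moreover, $|\Psi_\nu-\Psi_{t_1}'|\le C(n-\nu)\mathbf 1\{\nu<t_1\}$. By (13),
$$\mathbb E\Psi_\nu\le\bar\Psi_{t_1}+C(n-t_1)/\beta+C\kappa S.\tag{15}$$

**Step 5: Combining the bounds** From time $\nu$ onwards we simply pay for the variance. By Lemma 4, (7) and (13),
$$\mathbb E\Big[\Psi_T-\Psi_\nu+\sum_{\nu\le t<T}\gamma_t\Big]\le\frac{C\,\mathbb E[n-\nu]}\beta\le\frac{C(n-t_1)}\beta+C\kappa S .$$
Adding (14) and (15) and using (9),
$$\mathbb E\Big[\Psi_T+\sum_{t<T}\gamma_t\Big]\le\Big(-\lambda+C\kappa+\frac C{\beta\kappa^3}\Big)S+C'\log n .$$
The constant $C$ does not depend on $\kappa$, $\beta$ or $n_0$. Choose $\kappa$ small and then $\beta$ large, so that the bracket is negative. Lemma 5 completes the proof. ∎

## C Proof of Proposition 2

Let $\mathcal L$ range over the open subset of $\mathbb R^{K\times E}$ on which $\rho>0$. Select semialgebraically a maximizer $(q,h,P)$ in (1), a multiplier $W$ and a witness $p$. We work on the open set where the selection is $C^2$. Put
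$$z=\sum_aP_a,\qquad I_a=\{i:W_{ai}=(\ell_p-\ell_a)_i\},\qquad\Theta_b=p_bz-P_b .$$
We have
$$\rho=\min_b\langle\ell_b,z\rangle-\sum_a\langle\ell_a,P_a\rangle\le\sum_a\langle\ell_p-\ell_a,P_a\rangle\le\sum_a\langle W_a,P_a\rangle=\rho.\tag{16}$$
So $p$ is a best response to $z$, each $P_a$ is supported on $I_a$, and $\rho=\langle\mathcal L,\Theta\rangle$.

Differentiating the active inequalities shows that $\dot p$ is supported on $\operatorname{supp}p$, that $\dot P_a$ is supported on $I_a$, and that
$$\dot W_a=\ell_{\dot p}+\dot\ell_p-\dot\ell_a\qquad\text{on }I_a,\tag{17}$$
where $\dot\ell_p=\sum_bp_b\dot\ell_b$. For the same reason, $\dot h$ is parallel to the smallest face of $\mathcal H$ containing $h$. Hence $\dot h\in\mathcal X$ and $q^\top W\dot h=0$. It follows that $\dot\rho=q^\top\dot Wh=\sum_a\langle\dot W_a,P_a\rangle=\langle\dot{\mathcal L},\Theta\rangle$. In other words,
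$$\nabla\rho=\Theta.\tag{18}$$

**Step 1: Almost always $p\ne q$** Suppose instead that $p=q$ on a ball, and let $\mathcal L$ be its center. Then $\Pi\Theta_b=0$ throughout the ball. By (18), adding small constants to the rows of a matrix near $\mathcal L$ leaves $\rho$ unchanged, and so it also leaves $\Theta$ unchanged.

The support of $p$ has at least two elements, since otherwise $\Theta=0$ and $\rho=0$. Add a small nonzero constant to one row in this support, and let $q',z'$ be the new values of $q,z$. The actions in $\operatorname{supp}p$ must still be tied, so $z'\ne z$. Since the selected $P$ is nonnegative in both games,
$$q_bz_i\ge\Theta_{bi}\qquad\text{and}\qquad q_b'z_i'\ge\Theta_{bi}.$$
Let $q''$ and $z''$ be the distributions proportional to $\sqrt{q_bq_b'}$ and $\sqrt{z_iz_i'}$. By Cauchy–Schwarz, the product of the two normalizing sums equals $1/k$ for some $k>1$. Hence
$$P_b''=q_b''z''-k\Theta_b\ge0 .$$
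This $P''$ is feasible in (1), with flag $\Pi z''$, and its rows sum to $z''$.

Now add the small constant $\langle\ell_b,z-z''\rangle$ to each row $\ell_b$ of $\mathcal L$. In the resulting game, every action in $\operatorname{supp}q''=\operatorname{supp}p$ is a best response to $z''$. So $P''$ has value $k\langle\mathcal L,\Theta\rangle=k\rho>\rho$, contradicting the invariance of $\rho$.

The semialgebraic set where $p=q$ therefore has empty interior. From now on assume $p\ne q$.

**Step 2: A rigidity property** Let $y\in\mathbb R^K$, and suppose that the vectors
$$P_b^\circ=y_bz'+p_bz^\circ$$
are supported on $I_b$ and satisfy $\Pi P_b^\circ=y_bh$. Suppose also that $p$ is a best response to $z'$, and that $\langle\ell_b,z^\circ\rangle$ is constant on $\operatorname{supp}p$. Then $y=0$. Indeed,
$$y_b\rho=\langle W_b,P_b^\circ\rangle=\langle\ell_p-\ell_b,P_b^\circ\rangle=y_b\langle\ell_p-\ell_b,z'\rangle,$$
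while $\rho>0\ge\langle\ell_p-\ell_b,z'\rangle$.

**Step 3: Condition (R1)** Let $(q',h',P')$ be any maximizer and $z'=\sum_aP_a'$. As a function of the loss matrix, $\min_b\langle\ell_b,z'\rangle-\sum_a\langle\ell_a,P_a'\rangle$ is concave, lies below $\rho$, and touches it at $\mathcal L$. So $\nabla\rho$ is one of its supergradients. By (18), there is a distribution $p'$ with
$$p_bz-P_b=p_b'z'-P_b'\qquad\text{for all }b .$$
Summing coordinates gives $p-q=p'-q'$. Applying $\Pi$ then gives $(p_b-q_b)(h-h')=0$, so $h'=h$.

Consequently (16) holds for $P'$ with the same $p$ and $W$. Thus $p$ is a best response to $z'$, and $P_a'$ is supported on $I_a$. Step 2, with $P^\circ=P'-P$, $y=q'-q$ and $z^\circ=z'-z$, shows that $q'=q$.

**Step 4: Conditions (R2) and (R3)** Let $\mathcal Z$ consist of the matrices $Z$ with rows in $\mathcal O$ for which some $p^\circ\in\mathbf 1^\perp$, supported on $\operatorname{supp}p$, satisfies $Z_a=\ell_{p^\circ}$ on $I_a$ for all $a$. We may choose $p^\circ$ linearly in $Z$. For small $Z$, the distribution $p+p^\circ$ is then a witness for $W+Z$. This gives (R2).

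Let $\xi=(y,x)\in\mathbf 1^\perp\times\mathcal X$. By linear duality, $\xi\in\mathcal C$ if and only if it has a *lift*. This means vectors $P_a^\circ$, supported on $I_a$, such that $\Pi P_a^\circ=y_ah+q_ax$ and $\langle\ell_b,z^\circ\rangle$ is constant on $\operatorname{supp}p$, where $z^\circ=\sum_aP_a^\circ$. For any lift, (6) and (17) give
$$-\omega(\xi,\dot\xi)=\sum_a\langle\dot W_a,P_a^\circ\rangle=\sum_b\langle\dot\ell_b,\ p_bz^\circ-P_b^\circ\rangle.\tag{19}$$

Consider only directions with $\dot{\mathcal L}z=0$, and let $\mathcal D$ be the linear space of the resulting pairs $\dot\xi=(\dot q,\dot h)$. Differentiating the ties on $\operatorname{supp}p$ shows that $\dot P$ is a lift of $\dot\xi$. Hence $\mathcal D\subseteq\mathcal C$.

Suppose that $\xi\in\mathcal C$ satisfies $\omega(\xi,\dot\xi)=0$ for all $\dot\xi\in\mathcal D$. By (19), each $P_b^\circ-p_bz^\circ$ is a multiple of $z$. Summing coordinates identifies the multiple as $y_b$. Applying $\Pi$ gives $(q_b-p_b)x=0$, so $x=0$. Step 2 with $z'=z$ now gives $y=0$.

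Thus $\xi\mapsto\omega(\xi,\cdot)$ maps $\mathcal C$ injectively into the dual of $\mathcal D$. It follows that $\mathcal D=\mathcal C$ and that $\omega$ is nondegenerate on $\mathcal C$.

It remains to find the sign. When $\dot{\mathcal L}z=0$, equations (18) and (19) give
$$-\omega(\dot\xi,\dot\xi)=\langle\dot{\mathcal L},\dot\Theta\rangle=\ddot\rho .$$
Along such a line, the value of the fixed feasible point $P$ is affine. It lies below $\rho$ and touches it at $\mathcal L$, so $\ddot\rho\ge0$. The symmetric form $\omega$ is therefore negative semidefinite and nondegenerate on $\mathcal C$. Hence it is negative definite, which is (R3). ∎

## D Lower bounds

We prove Theorem 3. The adversary reveals its information gradually, as in the example of Zamir (1971). Here $c,C>0$ depend only on the game.

**Step 1: The coefficient** A flag is determined by the probability $\mu$ of sender type $1$. Let $A(\mu)$ be the mean of $\ell_1-\ell_2$ when all labels are $+$, and let $B(\mu)$ be the mean of $\ell_2-\ell_1$ when all labels are $-$. In Example 1, $A=(1+\mu)/4$ and $B=(2-\mu)/4$.

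For nearby losses, $A$ and $B$ are positive and affine, $A$ is strictly increasing and $B$ is strictly decreasing. The function $\varphi=AB/(A+B)$ has an interior maximizer $\mu^*$. Given the flag $\mu$, the mixed action $(B,A,0)/(A+B)$ has regret at most $\varphi(\mu)$. Hence $\rho\le\varphi(\mu^*)$.

**Step 2: The adversary** Let $\pi(\mu)=B/(A+B)$, which has strictly negative derivative, and let $\pi^*=\pi(\mu^*)$. Draw one label for all rounds, equal to $+$ with probability $\pi^*$. Use comparator $2$ if the label is $+$, and comparator $1$ otherwise. Let $\pi_t$ be the posterior probability of $+$ given the sender types revealed before round $t$.

If $\pi_t$ lies in a fixed small neighborhood of $\pi^*$, put $\mu_t=\pi^{-1}(\pi_t)$. Draw type $1$ with probability $\mu_t+\eta_t$ under label $+$, and $\mu_t-\eta_t$ under label $-$, where $\eta_t\ge0$ is small. Otherwise draw the type uniformly.

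Inside the neighborhood, actions $1$ and $2$ have conditional regrets $\pi_tA(\mu_t+\eta_t)$ and $(1-\pi_t)B(\mu_t-\eta_t)$. Both are at least $\varphi(\mu_t)+c\eta_t$. Outside it, their regrets are nonnegative. Action $3$ always has regret close to $1$. Since $\varphi'(\mu^*)=0$, the conditional regret in round $t$ is in all cases at least
$$\varphi(\mu^*)+c\eta_t-C(\pi_t-\pi^*)^2+\tfrac14\mathbf 1\{A_t=3\}.\tag{20}$$
The posterior is a martingale. It moves by at most $C\eta_t$ when the type is revealed, and otherwise stays fixed.

**Step 3: The oblivious bound** Reveal the type after every round, which can only help the learner. The outcome sequence is then generated independently of the actions. With $\eta_t=\eta/(n-t)$,
$$\mathbb E(\pi_t-\pi^*)^2\le C\sum_{j<t}\eta_j^2\le\frac{C\eta^2}{n-t}.$$
Summing (20) and choosing $\eta$ small gives $R_n^*(G)\ge\varphi(\mu^*)n+c\log n$. In particular, the game is hopeless.

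**Step 4: The adaptive bound** Reveal the type only when the learner plays action $3$, and let $T_3$ count these plays. An adaptive adversary can compute $\pi_t$. With $\eta_t=\eta/\sqrt n$ we have $\mathbb E(\pi_t-\pi^*)^2\le C\eta^2\,\mathbb ET_3/n$. Summing (20) gives
$$R_n^{\rm ad}(G)\ge\varphi(\mu^*)n+c\eta\sqrt n+\big(\tfrac14-C\eta^2\big)\mathbb ET_3 .$$
The last term is nonnegative for small $\eta$. Since $\varphi(\mu^*)\ge\rho$, both bounds follow. ∎
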